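\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}

\title{\large\bf THE MAXIMUM OF THE CUSUM PROCESS HAS\\ NO SPITZER IDENTITY OF BOUNDED DEPTH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spitzer's identity gives the distribution of the cumulative-sum (CUSUM), or Lindley, process for every law of its i.i.d.\ increments. Baron and Malov conjectured that its running maximum has no such closed form. We prove this conjecture. Here a closed form is a formula for a general increment law in which analytic functions, sums and integrals are nested to a bounded depth, and whose size on a grid is polynomial in the size of the grid, with an exponent independent of the time horizon. Every finite expression in Wendel's algebra of measures is of this kind. No such formula exists for the distribution function, the moments or the moment generating function of the maximum, or for the average run length. Moreover, among the nonempty proper regular open subsets of $\R^q$ that meet each line in finitely many intervals, only half-spaces have exit probabilities in closed form. Finally, we obtain a Spitzer identity for the mean number $\Lambda$ of alarm clusters, and show that the false alarm probability lies between $1-e^{-\Lambda}$ and $\Lambda$ for every increment law, nonnegative threshold and sample size.
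\end{abstract}

\section{Introduction}\label{sec:intro}

Let $Y_1,Y_2,\ldots$ be independent random variables with a common law $\mu$ and partial sums $S_n$, $S_0=0$. The CUSUM process, its running maximum and its run length are
\begin{equation}\label{eq:cusum}
W_0=0,\quad W_{n+1}=(W_n+Y_{n+1})^+,\qquad M_n=\max_{k\le n}W_k,\qquad T_h=\inf\{n:W_n>h\}.
\end{equation}
For Lindley \cite{Lindley}, $W_n$ is a waiting time in a queue. For Page \cite{Page}, $T_h$ is the time at which a change in distribution is reported. Calibrating Page's procedure requires the false alarm probability $\P(M_n>h)$ or the average run length $\E T_h$.

The law of $W_n$ is known explicitly. Spitzer \cite{Spitzer} proved that, for $|t|<1$ and real $u$,
\begin{equation}\label{eq:spitzer}
\sum_{n\ge0}t^n\,\E e^{iuW_n}=\exp\Big[\sum_{k\ge1}\frac{t^k}{k}\,\E e^{iuS_k^+}\Big],
\end{equation}
where $W_n$ has the same law as $\max_{k\le n}S_k$. Wendel \cite{Wendel} traced this identity to a projection of the convolution algebra of measures whose range and kernel are both subalgebras.

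Nothing comparable has been found for $M_n$, or for the related exit problem from an interval, which underlies Wald's sequential test \cite{Wald}. The exact methods for general increments lead to integral equations and iterations of unbounded length \cite{Page,Kemperman}, or to matrices of growing order \cite{BrookEvans}. The simple answers, such as Iglehart's \cite{Iglehart}, are asymptotic. Baron and Malov \cite[Section 2 and Appendix B]{BM} observed that the subalgebra property fails for $M_n$, and conjectured that $M_n$ has no closed-form analogue of \eqref{eq:spitzer}. Kingman \cite{Kingman} met a similar obstruction for queues with several servers. The failure of Wendel's argument, however, leaves open the possibility that another argument succeeds.

In this article, we prove the conjecture. To make it precise, we restrict $\mu$ to a grid of radius $L$ and regard a formula as a recipe in the masses of $\mu$. A closed form may use arbitrary constants, analytic functions and integrals of bounded dimension. Its depth of nesting must be bounded, and its size at horizon $n$ must be at most $C_nL^r$, where $C_n$ is arbitrary and $r$ is fixed. This class contains \eqref{eq:spitzer} and every finite expression in Wendel's algebra. We obtain three results.

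First, for a left- or right-continuous function $\psi$, the expectations $\E\psi(M_n)$ have a closed form only when $\psi$ is constant on $(0,\infty)$. The average run length has none either. Both statements persist under the condition $\E e^{Y_1}=1$ satisfied by log-likelihood ratios.

Second, Spitzer's identity is an isolated phenomenon. Let $D$ be a nonempty proper subset of $\R^q$ that is the interior of its closure and meets every line in finitely many intervals. The probabilities that a random walk stays in $D$ have a closed form if $D$ is a half-space. Otherwise they have none, for almost every starting point.

Third, a Spitzer identity does exist for the mean number of alarm clusters. It determines $\P(M_n>h)$ within a relative error of about half this probability when the latter is small, for every law $\mu$.

The impossibility results concern formulas for a general increment law. They do not exclude formulas for special families, such as normal, exponential or skip-free increments.

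Our upper bound for closed forms adapts the rank method of Limaye, Srinivasan and Tavenas \cite{LST} for algebraic circuits, which builds on \cite{NW}. The closest earlier results that we know are in that field. Andrews and Wigderson \cite{AW} compute resultants in constant depth by Newton's identities. Ferman \cite{Ferman} derives constant-depth lower bounds for the Euclidean scheme and Pad\'e approximation from a lower bound for Hankel determinants. Such determinants are related to exit from an interval, but their degree grows with the grid, whereas we need a bound at a fixed horizon. Our main step provides it: a walk that is forced to alternate between two boundaries encodes a tensor of nearly full rank. All the rank bounds are proved below, and no complexity hypothesis is used.

Section~\ref{sec:closed} defines closed forms. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower rank bounds. They are applied to CUSUM in Section~\ref{sec:cusum} and to general domains in Section~\ref{sec:general}. Section~\ref{sec:appl} treats sequential tests and detection thresholds. The Appendix shows that Wendel's framework is covered by our definition.

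\section{Spitzer's approach and closed forms}\label{sec:closed}

In this section, we define the class of formulas under study.

A \emph{grid of radius $L$} in $\R^q$ is a set $\Gamma=\{j_1v_1+\dots+j_qv_q: j_i\in\Z,\ |j_i|\le L\}$, where $v_1,\ldots,v_q$ is a basis and $L\ge1$. A law on $\Gamma$ is a point of the affine space $\mathcal P$ of real vectors $p=(p_y)_{y\in\Gamma}$ with sum one. The quantities that we study are rational functions of $p$.

\begin{definition}\label{def:formula}
Let $U$ be a nonempty open set of laws in $\mathcal P$, and let $\V_0$ be the space of complex affine functions on $U$. For $j\ge1$, let $\V_j$ be spanned by $\V_{j-1}$ and at most $N$ functions
\begin{equation}\label{eq:gate}
G(p)=\int\Phi\big(z,Q_1(z;p),\ldots,Q_r(z;p)\big)\,\mathfrak m(dz).
\end{equation}
Here $\mathfrak m$ is a complex measure with compact support in $\C^r$. Each $Q_i$ is a polynomial in $z$, of degree at most $N$ in each variable, with coefficients in $\V_{j-1}$. Near the points at which it is evaluated, $\Phi$ is continuous, and holomorphic in its last $r$ arguments. All these objects may differ from one $G$ to another.

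A function has a \emph{formula of depth $\Delta$, dimension $r$ and size $N$} if its restriction to some such $U$ belongs to some such $\V_\Delta$. Here $\Delta,r,N\ge1$.
\end{definition}

\begin{definition}\label{def:closed}
A sequence $F_n(\mu)$ of functionals has a \emph{closed form} if there are $\Delta$, $r$ and constants $C_n$ such that, on every grid of radius $L$, each $F_n$ has a formula of depth $\Delta$, dimension $r$ and size at most $C_nL^r$. A single functional is treated as a constant sequence.
\end{definition}

If $\mathfrak m$ is a point mass, \eqref{eq:gate} is any analytic function of $r$ earlier quantities, so all special functions are available. Other choices give Fourier inversion, Cauchy integrals and simple roots of polynomials, such as the positive root of $\E e^{\lambda Y_1}=1$. The factor $C_n$ allows arbitrary sums over partitions or permutations of $n$, including the Bell polynomials of \cite{BM}. The formula may change with $n$ and with the grid, and it need only hold near one law.

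Some limit on depth and size is unavoidable. Without it, the $n$-fold integral defining $\P(M_n\le h)$, or $n$ iterations of the transition operator, would count as a solution.

We next describe the expressions that Wendel's method produces. Let $\mu$ have finite support. The word \emph{fixed} will mean independent of $\mu$, so that a fixed object may depend on a threshold or on the argument of a transform. A \emph{Wendel expression} is a formal power series in $t$ whose coefficients are complex measures on a Euclidean space. It is obtained from $\mu$ and fixed point masses by finitely many of the following operations:
\begin{enumerate}
\item[(a)] sums, convolutions, tensor products, and multiplication by a fixed scalar series in $t$;
\item[(b)] substitution of an expression without constant term into a fixed power series, with convolution as the product;
\item[(c)] multiplication of each coefficient by a fixed function, which may depend on the power of $t$;
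\item[(d)] taking images under a fixed piecewise affine map with finitely many pieces.
\end{enumerate}
For example, if $\Pi_+$ denotes the image under $y\mapsto y^+$, then \eqref{eq:spitzer} reads
\begin{equation}\label{eq:wendel}
\sum_{n\ge0}t^n\,\mathrm{Law}(W_n)=\exp\big(-\Pi_+\log(\delta_0-t\mu)\big).
\end{equation}

\begin{theorem}[Wendel expressions are closed forms]\label{thm:wendel}
If $\sum_nt^nF_n(\mu)$ is the total mass of a given Wendel expression for all finitely supported $\mu$, then $(F_n)$ has a closed form.
\end{theorem}

The proof is in Appendix~\ref{app}.

\section{Upper bounds for the rank of a closed form}\label{sec:upper}

In this section, we show that high derivatives of a formula have small rank. The rank function and the induction on depth are those of \cite{LST}. We extend them to the integrals \eqref{eq:gate}.

Fix integers $d\ge3$ and $b\ge2$, and put $b'=\lfloor b/\sqrt2\rfloor$. We make each $k=1,\ldots,d$ either a \emph{row index} carrying $b$ bits or a \emph{column index} carrying $b'$ bits. Let $R_k$ and $R'_k$ be the numbers of row bits and column bits carried by $1,\ldots,k$. The index $k$ is a row index if and only if $R_{k-1}\le R'_{k-1}$. By induction,
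\begin{equation}\label{eq:balance}
|R_k-R'_k|\le b\qquad(0\le k\le d).
\end{equation}
Let $X_k$ be the set of bit strings of the length carried by $k$. For nonempty $I\subset\{1,\ldots,d\}$, an array $f$ on $\prod_{k\in I}X_k$ is a matrix, with rows given by the row indices and columns by the column indices. Its \emph{relative rank} is
\[
\rho(f)=\operatorname{rank}f\Big/\Big(\prod_{k\in I}|X_k|\Big)^{1/2}.
\]
This function is subadditive, and it is multiplicative on products of arrays with disjoint index sets.

If $I$ has $u$ row indices and $v$ column indices, then $\rho(f)\le2^{-|ub-vb'|/2}$. Since $|2u^2-v^2|\ge1$, we have $|u-v/\sqrt2|\ge1/(2|I|)$. Therefore
\begin{equation}\label{eq:lopsided}
\rho(f)\le\min\big\{1,\ 2^{\,d/2-b/(4|I|)}\big\}.
\end{equation}

A \emph{tensor} is a $d$-linear form on a product of finite-dimensional complex spaces. An array defines a tensor through its values on basis vectors. For a tensor $f$, put
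\[
\rho^*(f)=\max\rho\Big(\big(f(\alpha_{1,x_1},\ldots,\alpha_{d,x_d})\big)_{x_k\in X_k}\Big),
\]
the maximum being over all choices of vectors $\alpha_{k,x}$. Then $\rho^*$ is subadditive and lower semicontinuous. It does not increase under multiplication by a scalar, or under linear substitutions in the separate arguments.

We write $\partial^dF(p)$ for the $d$-th derivative of a function on $\mathcal P$. It is a tensor whose arguments are complex measures on $\Gamma$ of total mass zero.

\begin{theorem}[Rank of a formula]\label{thm:upper}
Let a rational function $F$ have a formula of depth $\Delta$, dimension $r$ and size $N$. Suppose that $\kappa=d^{\,2^{-\Delta}}/8\ge1$. Then, at every $p\in\mathcal P$ where $F$ is regular,
\[
\rho^*\big(\partial^dF(p)\big)\le C(d,r,\Delta)\,N^{(r+1)\Delta}\,2^{-\kappa b}.
\]
\end{theorem}

\begin{proof}
Fix the vectors $\alpha_{k,x}$, and first let $p\in U$. Write $\partial^IG$ for the array of mixed derivatives of $G$ at $p$ in the directions $\alpha_{k,x_k}$, $k\in I$.

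Let $G$ be given by \eqref{eq:gate}. By Fa\`a di Bruno's formula, $\partial^IG$ is a sum of at most $(dr)^d$ integrals
\[
\int\varphi(z)\prod_{l=1}^s\partial^{I_l}Q_{i_l}(z;\cdot)\;\mathfrak m(dz),
\]
where $I_1,\ldots,I_s$ is a partition of $I$ and $\varphi$ does not depend on the directions. The product is a polynomial in $z$ of degree at most $dN$ in each variable. By interpolation, the integral is a linear combination of the values of this product at $(dN+1)^r$ points. At each such point $z$, the function $Q_i(z;\cdot)$ belongs to $\V_{j-1}$.

Consequently, for any $G\in\V_j$, $1\le j\le\Delta$, and $|I|\ge2$, the array $\partial^IG$ is a linear combination of at most $N_1=\Delta N(dr)^d(dN+1)^r$ products
\begin{equation}\label{eq:product}
\prod_{l=1}^s\partial^{I_l}G_l,\qquad G_l\in\V_{j-1}.
\end{equation}

Put $\tau_0=2$ and $\tau_j=4\kappa\tau_{j-1}^2$. We claim that
\begin{equation}\label{eq:induction}
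\rho(\partial^IG)\le N_1^j\,2^{\,d^2-\kappa b}\qquad\text{for }G\in\V_j,\ |I|\ge\tau_j.
\end{equation}
For $j=0$ the array vanishes. For $j\ge1$, consider a product \eqref{eq:product}. If some $|I_l|\ge\tau_{j-1}$, apply the induction hypothesis to that factor and bound the other relative ranks by one. Otherwise $s\ge4\kappa\tau_{j-1}$, and \eqref{eq:lopsided} bounds the relative rank of the product by $2^{\,sd/2-sb/(4\tau_{j-1})}\le2^{\,d^2-\kappa b}$. Subadditivity gives \eqref{eq:induction}.

Since $\tau_\Delta=(8\kappa)^{2^\Delta}/(4\kappa)\le d$, the required bound holds on $U$. It says that all minors of a certain order vanish. These minors are rational functions of $p$, so they vanish wherever $F$ is regular.
\end{proof}

\section{Lower bounds for alternating walks}\label{sec:lower}

In this section, we construct an array of nearly full rank and recover it from inequalities for partial sums. From now on,
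\[
d=3^H,\qquad m=4^b,\qquad \ell=3d^2m^H,\qquad H\ge1.
\]

\subsection{An array on a ternary tree}

Regard $k=1,\ldots,d$ as the leaves, from left to right, of a ternary tree of height $H$. Let $(k_1,\ldots,k_H)\in\{1,2,3\}^H$ be the address of $k$. For strings $i^1,\ldots,i^d\in\{1,\ldots,m\}^H$, put $\mathcal E(i^1,\ldots,i^d)=1$ if
\[
i^k_j=i^l_j\quad\text{whenever}\quad(k_1,\ldots,k_{j-1})=(l_1,\ldots,l_{j-1}),
\]
and $\mathcal E=0$ otherwise. Thus each leaf proposes a label for each of its $H$ ancestors, and $\mathcal E$ tests whether the proposals agree.

\begin{lemma}\label{lem:tree}
We have $\rho^*(\mathcal E)\ge2^{-b/2}$.
\end{lemma}

\begin{proof}
We recover the word polynomial of \cite{LST}. Number the row bits $1,\ldots,R_d$ and the column bits $1,\ldots,R'_d$ in the order of their indices. Each position $t\le t_0=\min(R_d,R'_d)$ belongs to one row index and one column index. Assign $t$ to the last common ancestor of these two leaves.

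If one of the two leaves is at most $c$ and the other exceeds $c$, then $\min(R_c,R'_c)<t\le\max(R_c,R'_c)$. The children of a vertex are separated by two such cuts $c$. By \eqref{eq:balance}, at most $2b$ positions are assigned to the vertex. We can therefore encode their values injectively by labels in $\{1,\ldots,m\}$.

A string $i^k$ consisting of valid codes determines an element of $X_k$, if positions beyond $t_0$ are set to zero. Let $\alpha_{k,x}$ be the sum of the basis vectors of all such strings that determine $x$. The consistent labellings by valid codes correspond bijectively to $\{0,1\}^{t_0}$. Hence the resulting matrix has $2^{t_0}$ ones, in distinct rows and columns, and zeros elsewhere. Its relative rank is $2^{-|R_d-R'_d|/2}\ge2^{-b/2}$.
\end{proof}

\subsection{Chains and their transforms}

A \emph{step function} is a function $g:\Z\to\C$ that is constant on $\{s>1\}$ and on $\{s<-1\}$. Its jump and its transform are
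\[
J(g)=g(2)-g(-2),\qquad \hat g(z)=\frac1{1-z}\sum_{s=-1}^{2}\big(g(s)-g(s-1)\big)z^s .
\]
The sum equals $J(g)$ at $z=1$. In particular, $\hat g$ is a Laurent polynomial if $J(g)=0$.

Let $\sigma$ be a permutation of $\{1,\ldots,d\}$, and let $B\subset\{1,\ldots,d-1\}$. For $u\in\Z^d$, define partial sums that restart after the places in $B$:
\begin{equation}\label{eq:sums}
s_1=u_{\sigma(1)},\qquad s_{k+1}=u_{\sigma(k+1)}+s_k\one\{k\notin B\}.
\end{equation}
A \emph{chain} is a function $f(u)=\prod_{k=1}^dg_k(s_k)$, where the $g_k$ are step functions. The map $u\mapsto s$ is a bijection of $\Z^d$, and $\prod_kz_k^{u_k}=\prod_k\zeta_k^{s_k}$, where
\[
\zeta_k=\begin{cases}z_{\sigma(k)},&k\in B\cup\{d\},\\ z_{\sigma(k)}/z_{\sigma(k+1)},&\text{otherwise}.\end{cases}
\]
Put $\hat f(z)=\prod_k\hat g_k(\zeta_k)$, and extend this linearly to any given combination of chains. This is the usual rational generating function of a combination of cones \cite{Lawrence}.

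For a function $f$ on $\Z^d$, let $f^\circ$ be the tensor $\sum_uf(u)\prod_k\alpha_k(u_k)$, whose arguments $\alpha_k$ are measures of mass zero on $\{-\ell,\ldots,\ell\}$. The next lemma recovers values of $\hat f$ from this bounded window, however close to the poles they are taken.

\begin{lemma}\label{lem:transform}
Let $f$ be a linear combination of chains. Let $Z_1,\ldots,Z_d$ be disjoint subsets of $\C\setminus\{0,1\}$, each with $m^H$ points. Then
\[
\rho^*\big(\hat f\,|_{Z_1\times\dots\times Z_d}\big)\le d!\,\rho^*(f^\circ).
\]
\end{lemma}

\begin{proof}
Put $\nu=dm^H$. Choose a polynomial $P$ of degree at most $\nu$ with $P(1)=0$ and $P=k$ on $Z_k$. Let
\[
A(z)=\prod_kP(z_k)\prod_{k<l}\big(P(z_l)-P(z_k)\big)=\sum_\pi\operatorname{sgn}(\pi)\prod_kP(z_k)^{\pi(k)},
\]
where $\pi$ runs over the permutations of $\{1,\ldots,d\}$. On $Z_1\times\dots\times Z_d$, the polynomial $A$ is a nonzero constant.

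For every chain, $\prod_k(1-\zeta_k)$ divides $A$ in the ring of Laurent polynomials. Indeed, $1-z_k$ divides $P(z_k)$, and $z_l-z_k$ divides $P(z_l)-P(z_k)$, and different $\zeta_k$ use different factors of $A$. Also, multiplying the formal two-sided series of a chain by $\prod_k(1-\zeta_k)$ gives the Laurent polynomial $\prod_k(1-\zeta_k)\hat g_k(\zeta_k)$. By linearity,
\[
A(z)\sum_{u\in\Z^d}f(u)z^u=A(z)\hat f(z)
\]
as formal series. The right side is a Laurent polynomial whose exponents are at most $d\nu+4$ in absolute value.

We evaluate this polynomial using the coefficients supplied by the left side:
\[
A(z)\hat f(z)=\sum_\pi\operatorname{sgn}(\pi)\sum_uf(u)\prod_k\alpha_{\pi(k),z_k}(u_k),
\qquad
\alpha_{j,z}(u)=\sum_{|v|\le d\nu+4}z^v\,[x^{v-u}]P(x)^j .
\]
Here $[x^i]$ extracts the coefficient of $x^i$. The measure $\alpha_{j,z}$ is supported on $|u|\le2d\nu+4\le\ell$. It has mass zero because $P(1)=0$ and $j\ge1$. Each of the $d!$ summands is thus obtained from $f^\circ$ by linear substitutions in its separate arguments.
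\end{proof}

\subsection{The leading singularity}

Call a chain \emph{full} if $B=\emptyset$ and $J(g_k)\ne0$ for all $k<d$. Let $\mathcal A$ be the set of permutations with $\sigma(k)\equiv k\pmod2$ for all $k$. Call $f$ \emph{alternating} if
\begin{equation}\label{eq:alternating}
f(u)=c\sum_{\sigma\in\mathcal A}\prod_{k=1}^dg_k\big(u_{\sigma(1)}+\dots+u_{\sigma(k)}\big)+f_0(u),
\end{equation}
where $c\ne0$, all $J(g_k)\ne0$, and $f_0$ is a linear combination of chains that are not full.

\begin{theorem}[Rank of an alternating function]\label{thm:lower}
If $f$ is alternating, then $\rho^*(f^\circ)\ge2^{-b/2}/d!$.
\end{theorem}

\begin{proof}
Choose $\theta\notin\{0,1\}$ with $\hat g_d(\theta)\ne0$. For a leaf $k$ and a string $i^k$, put
\[
z_k=z_k(i^k)=\theta+\sum_{j=1}^H\big(\varepsilon^{2j-1}i^k_j+\varepsilon^{2j}k_j\big).
\]
For small $\varepsilon>0$, these $dm^H$ points are distinct and differ from $0$ and $1$. We shall find $w$ such that
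\begin{equation}\label{eq:limit}
\lim_{\varepsilon\to0}\varepsilon^w\hat f\big(z_1(i^1),\ldots,z_d(i^d)\big)=c'\,\mathcal E(i^1,\ldots,i^d),\qquad c'\ne0.
\end{equation}
The theorem then follows from Lemmas~\ref{lem:tree} and~\ref{lem:transform} and lower semicontinuity.

Attach to $k$ the word $(i^k_1,k_1,\ldots,i^k_H,k_H)$. For $k\ne l$, the order of $z_l-z_k$ in $\varepsilon$ is one plus the length of the common prefix of their words. Let $n_e$ be the number of distinct prefixes of length $e$ among the $d$ words. Then $n_e\ge3^{\lfloor e/2\rfloor}$, with equality for all $e\le 2H$ exactly when $\mathcal E=1$.

In any ordering $\sigma$, at most $d-n_e$ neighbouring pairs share their first $e$ letters. Equality holds exactly when the leaves with any given prefix are consecutive. Hence
\[
\Theta_\sigma=\prod_{k=1}^{d-1}\frac1{z_{\sigma(k+1)}-z_{\sigma(k)}}
\]
has at $\varepsilon=0$ a pole of order at most
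\[
w=d-1+\sum_{e=1}^{2H}\big(d-3^{\lfloor e/2\rfloor}\big).
\]
The order equals $w$ if and only if $\mathcal E=1$ and the leaves of every subtree are consecutive in $\sigma$.

The transform of a chain is a function regular at $(\theta,\ldots,\theta)$, multiplied by some of the factors of $\Theta_\sigma$. If the chain is not full, at least one factor is absent. Each factor has a pole, so $f_0$ does not contribute to \eqref{eq:limit}. The transform of the term of \eqref{eq:alternating} indexed by $\sigma$ is
\[
\Big(c\,\theta^{d-1}J(g_1)\cdots J(g_{d-1})\,\hat g_d(\theta)+o(1)\Big)\Theta_\sigma ,
\]
and the constant is nonzero and independent of $\sigma$.

It remains to exclude cancellation when $\mathcal E=1$. Let $\sigma\in\mathcal A$ keep every subtree consecutive. A subtree has an odd number of leaves, so one parity is in the majority. The first and third children of a vertex have the same majority parity, and the second has the opposite one. Since parities alternate along $\sigma$, the children must appear in the order $1,2,3$ or $3,2,1$.

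The two neighbouring pairs that join these children therefore have differences with leading coefficients both $1$ or both $-1$. Every neighbouring pair arises in this way at exactly one vertex. Thus $\varepsilon^w\Theta_\sigma\to1$ for every such $\sigma$. The identity permutation is one of them, which proves \eqref{eq:limit}.
\end{proof}

\begin{remark}
For a walk on a half-line, all permutations occur with the same weight. The six orders of the children at a vertex then contribute $1+1-4\cdot\frac12=0$, as they must in view of Spitzer's identity. A second boundary removes the four negative terms.
\end{remark}

Combining the two rank bounds gives the criterion used below.

\begin{corollary}\label{cor:criterion}
Let the functionals $F_n$ be rational on grids. Suppose that for every $d=3^H$ there is a constant $C$ with the following property. For every $b\ge2$ there are a grid of radius at most $C\ell$ and an alternating $f$ such that
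\[
\rho^*(f^\circ)\le C\sup\big\{\rho^*(\partial^dF_n(p)):\ n\le C,\ F_n\text{ regular at }p\in\mathcal P\big\}.
\]
Then $(F_n)$ has no closed form.
\end{corollary}

\begin{proof}
Suppose that a closed form exists, with parameters $\Delta$ and $r$. Since $\kappa=3^{H2^{-\Delta}}/8$ grows exponentially in $H$, we can fix $H$ with $\kappa>1+2Hr(r+1)\Delta$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
2^{-b/2}\le C'\,4^{\,bHr(r+1)\Delta}\,2^{-\kappa b}
\]
with $C'$ independent of $b$. This fails for large $b$.
\end{proof}

\section{Nonexistence of closed forms for the maximum of CUSUM}\label{sec:cusum}

In this section, we prove the conjecture of \cite{BM}. In the proofs, lengths are measured in units of the mesh of the grid. A probability or expectation involving $n$ steps is regarded as a homogeneous polynomial of degree $n$ in the masses.

\begin{lemma}\label{lem:cusum}
Let $a>2d\ell$ be an integer, and let $F_d=\P(M_d\le a)$. There is an alternating $f$ such that $f^\circ$ is a restriction of $\partial^dF_d$ to measures of mass zero on $[-2a,2a]$.
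\end{lemma}

\begin{proof}
Put $y_k=a+u_k$ for odd $k$ and $y_k=-a+u_k$ for even $k$, where $|u_k|\le\ell$. The coefficient of $\partial^dF_d$ at $(y_1,\ldots,y_d)$ is the number of orderings $\sigma$ of these steps for which $M_d\le a$.

Two consecutive upward steps give $M_d>a$. There is one more upward step than downward steps, so only $\sigma\in\mathcal A$ can contribute. For such $\sigma$, let $B$ be the set of places at which the positive part in \eqref{eq:cusum} removes a negative value. These places are even. In the notation \eqref{eq:sums}, $W_k=a+s_k$ for odd $k$ and $W_k=s_k^+<a$ for even $k$. The number of orderings is therefore
\[
f(u)=\sum_{\sigma\in\mathcal A}\ \sum_{B\subset\{2,4,\ldots,d-1\}}\ \prod_{k\text{ odd}}\one\{s_k\le0\}\prod_{k\text{ even},\,k\notin B}\one\{s_k\ge0\}\prod_{k\in B}\one\{s_k<0\}.
\]
The chains with $B\ne\emptyset$ are not full, so $f$ is alternating.
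\end{proof}

\subsection{The false alarm probability and the average run length}

\begin{theorem}[Fixed threshold]\label{thm:threshold}
Let $h>0$.

\emph{(i)} Let $n\ge3\cdot8^{2^\Delta}$, and let $a$ be a positive integer. On the grid of mesh $h/a$ and radius $2a$, every formula of depth $\Delta$ and dimension $r$ for $\P(M_n\le h)$ has size at least
\[
c\,a^{\gamma},\qquad\gamma=\frac{n^{2^{-\Delta}}}{56(r+1)\Delta\log n},
\]
where $c=c(n,r,\Delta)>0$.

\emph{(ii)} Neither the sequence $\P(M_n\le h)$ nor the average run length $\E T_h$ has a closed form.
\end{theorem}

\begin{proof}
(i) Let $F_n=\P(M_n\le h)$, and let $d=3^H$ be the largest power of $3$ not exceeding $n$. Then $\kappa\ge\max(1,n^{2^{-\Delta}}/14)$ and $H\le\log n$. Zero steps do not affect the maximum, so
\[
\partial^dF_n(\delta_0)=\binom nd\partial^dF_d .
\]
By decreasing $c$, we may assume that $a$ is large. Choose the largest $b$ with $2d\ell<a$; then $2^b\ge c_1a^{1/(2H)}$. Lemma~\ref{lem:cusum} and Theorems~\ref{thm:upper} and~\ref{thm:lower} give
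\[
N^{(r+1)\Delta}\ge c_2\,2^{(\kappa-1/2)b}\ge c_3\,a^{\kappa/(4H)} .
\]

(ii) The first assertion follows because $\gamma\to\infty$ as $n\to\infty$. For the second, let $Q(p)$ be the transition matrix of $W_n$ on $\{0,\ldots,a\}$, killed above $a$. It is linear in $p$. Thus $\E T_h=\sum_{n\ge0}F_n(p)$ is a row sum of $(I-Q(p))^{-1}$ and is rational. Since $Q(\delta_{2a})=0$, it is regular at $\delta_{2a}$, and its $d$-th derivative there is $\partial^dF_d$. Take $a=3d\ell$ and apply Lemma~\ref{lem:cusum} and Corollary~\ref{cor:criterion}.
\end{proof}

Part (i) shows that formulas of bounded dimension and size $C_na^{O(1)}$ need depth at least $(1-o(1))\log_2\log n$. Repeated squaring of $Q$ shows that depth $O(\log n)$ is enough.

\subsection{Moments and the moment generating function}

An expectation mixes all thresholds, so it could be simpler than the distribution function. The next theorem shows that it never is.

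\begin{theorem}[Arbitrary functions of the maximum]\label{thm:moments}
Let $\psi:[0,\infty)\to\C$ be left-continuous or right-continuous on $(0,\infty)$. The sequence $\E\psi(M_n)$ has a closed form if and only if $\psi$ is constant on $(0,\infty)$.
\end{theorem}

\begin{proof}
If $\psi$ is constant on $(0,\infty)$, then $\E\psi(M_n)$ is an affine function of $\P(Y_1\le0)^n$.

Otherwise there are rationals $0<y<y'$ with $\psi(y)\ne\psi(y')$. Let $n_0$ be a common denominator, and use the mesh $\eta=1/(3d\ell n_0)$. Put $c_j=\psi((j+1)\eta)-\psi(j\eta)$. There is an integer $a$ with $3d\ell\le a<y'/\eta$ and $c_a\ne0$. Take the grid of radius $L=18da+1$. In a sequence of at most $9d$ steps, none larger than $2a$, a step $-L$ resets the process to zero.

\emph{Step 1: a space of tensors of small rank.} Let $F_n=\E\psi(M_n)$, and let $\beta$ be the supremum of $\rho^*(\partial^dF_n(p))$ over $n\le9d$ and $p\in\mathcal P$. We restrict all tensors to measures $\omega$ of mass zero on $[-2a,2a]$. We identify symmetric tensors with homogeneous polynomials of degree $d$ in $\omega$.

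By homogeneity and lower semicontinuity, the bound $\beta$ holds at real measures $p$ of any total mass. We use
\[
p=\xi(\delta_{a+1}-\delta_a)+\chi\delta_{-L},\qquad\xi,\chi\in\R.
\]
For $d\le n\le9d$, the tensor $\partial^dF_n(p)$ is a homogeneous polynomial of degree $n-d$ in $(\xi,\chi)$. All these tensors span a space $\mathcal T$ of dimension at most $(9d)^2$. Hence $\rho^*\le(9d)^2\beta$ on $\mathcal T$. By Lemma~\ref{lem:cusum} and Corollary~\ref{cor:criterion}, it suffices to show that
\begin{equation}\label{eq:goal}
\omega^{\otimes d}\{M_d>a\}=-\omega^{\otimes d}\{M_d\le a\}\quad\text{belongs to }\mathcal T.
\end{equation}

\emph{Step 2: resets produce powers.} For $j\ge0$, define the formal series
\[
B_j=\sum_{n\ge1}\big(\omega+\xi(\delta_{a+1}-\delta_a)\big)^{\otimes n}\{M_n>j\}.
\]
The measure in parentheses has mass zero. Thus the total weight of all finite sequences of steps, including the empty one, is $1$. The sequences with maximum at most $j$ have total weight $1-B_j$.

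A sequence with $k-1$ resets splits into $k$ blocks, and its maximum is the largest of the block maxima. In total degree at most $9d$, the coefficient of $\chi^{k-1}$ in $\sum_nF_n(\omega+p)$ is therefore
\[
\psi(0)+\sum_{j\ge0}c_j\big(1-(1-B_j)^k\big).
\]
The sum over $j$ is finite in each degree. Write $[G]_e$ for the part of degree $d$ in $\omega$ of the coefficient of $\xi^e$ in a series $G$. Taking linear combinations over $k$, we obtain
\begin{equation}\label{eq:powers}
\sum_{j\ge0}c_j\,[B_j^k]_e\in\mathcal T\qquad(1\le k\le4d,\ \ 0\le e<4d).
\end{equation}

\emph{Step 3: one threshold remains.} The series $B_j$ has no constant term, and the coefficient of the monomial $\xi$ in it is $\one\{j=a\}$. Let $j\ne a$ and $k\ge2d$. In a term of $B_j^k$ of degree $d$ in $\omega$, at least $k-d$ factors are free of $\omega$. Each of them is divisible by $\xi^2$, and $2(k-d)>k-1$. Thus $[B_j^k]_{k-1}=0$. Since $c_a\ne0$, \eqref{eq:powers} gives
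\[
\phi(k):=[B_a^k]_{k-1}\in\mathcal T\qquad(2d\le k\le4d).
\]

\emph{Step 4: extrapolation.} Write $B_a=\xi(1+G)$, allowing the power $\xi^{-1}$ in $G$. Give $\omega$ weight $2$ and $\xi$ weight $1$. Every monomial of $G$ has weight at least $1$, while $[\,\cdot\,]_{-1}$ extracts terms of weight $2d-1$. For every $k\ge1$,
\[
\phi(k)=[(1+G)^k]_{-1}=\sum_{i=0}^{2d-1}\binom ki[G^i]_{-1}.
\]
This is a polynomial in $k$ of degree less than $2d$. So $\phi(1)$ is a linear combination of $\phi(2d),\ldots,\phi(4d)$. Finally, $\phi(1)=[B_a]_0=\omega^{\otimes d}\{M_d>a\}$, which proves \eqref{eq:goal}.
\end{proof}

Theorems~\ref{thm:wendel} and~\ref{thm:moments} settle the conjecture of Baron and Malov.

\begin{corollary}\label{cor:conjecture}
For every complex $\lambda\ne0$, the sequence $\E e^{\lambda M_n}$ has no closed form. In particular, no Wendel expression has total mass $\sum_nt^n\,\E e^{\lambda M_n}$ for all finitely supported $\mu$. The same holds for $\E M_n^k$, for every $k\ge1$.
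\end{corollary}

The extra structure of change-point problems does not help.

\begin{corollary}\label{cor:llr}
Theorems~\ref{thm:threshold} and~\ref{thm:moments} remain true if $\mathcal P$ is replaced in Definition~\ref{def:formula} by its affine subspace $\mathcal P'$ on which $\E e^{Y_1}=1$.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:upper} applies to derivatives along $\mathcal P'$. Define $\Pi:\mathcal P\to\mathcal P'$ by $\Pi(p)=p+c(p)(\delta_{-L}-\delta_{-L+1})$, where $L$ is the radius of the grid and the affine function $c$ is determined by the constraint. In both proofs above, the steps $-L$ and $-L+1$ act as the same reset. Hence $F=F\circ\Pi$ on the measures used there. The derivatives of $F$ used in those proofs are thus obtained from derivatives along $\mathcal P'$ by linear substitutions, and they satisfy the same rank bound.
\end{proof}

\section{General case and two types of domains}\label{sec:general}

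In this section, the increments take values in $\R^q$. Call a set $D$ \emph{admissible} if it is the interior of its closure, differs from $\emptyset$ and $\R^q$, and meets every line in finitely many intervals. All nonempty proper open convex sets are admissible, and so are their exteriors.

\begin{theorem}[Only half-spaces have closed forms]\label{thm:domains}
Let $D\subset\R^q$ be admissible. For $x\in D$, let
\[
F_n=\P(x+S_1\in D,\ldots,x+S_n\in D).
\]
If $D$ is a half-space, then $(F_n)$ has a closed form for every $x\in D$. Otherwise it has no closed form for Lebesgue-almost every $x\in D$. If $D$ is a bounded interval of $\R$, it has none for any $x\in D$.
\end{theorem}

\begin{proof}
If $D=\{y:\langle y,v\rangle<c\}$, apply \eqref{eq:wendel} to the image of $\mu$ under $y\mapsto\langle y,v\rangle$, and multiply by the indicator of $[0,c-\langle x,v\rangle)$. The result is a Wendel expression with total mass $\sum_nt^nF_n$, and Theorem~\ref{thm:wendel} applies.

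\emph{Step 1: a line with two crossings.} Suppose that $D$ is not a half-space, and let $D'=\R^q\setminus\overline D$. This set is nonempty, and $D=\R^q\setminus\overline{D'}$. If $D$ and $D'$ were both convex, a hyperplane would separate them. Their union is dense, so $D$ would be a half-space. Hence one of them is not convex. After a small translation, we get a segment with both ends in that set and an intermediate point in the other.

On the line through this segment, $\one_D$ has finitely many discontinuities. At least two of them are \emph{jumps}, where the one-sided limits differ. Parametrize the line as $o+sv$ so that the first jump is at $s=0$ and the last is at $s=1$.

Assume that $s\mapsto\one_D(x+sv)$ is continuous at $s=\pm1$. The excluded $x$ form a Borel set with finitely many points on each line parallel to $v$, so this set is null. If $D$ is a bounded interval, no point of $D$ is excluded.

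\emph{Step 2: the grid.} Put $a=C_1\ell$. Choose the integer $C_1$, independently of $b$, so large that neither $s\mapsto\one_D(o+sv)$ nor $s\mapsto\one_D(x+sv)$ has a non-integer discontinuity within $(d\ell+1)/a<1$ of $\{-d,\ldots,d\}$. Take a grid whose basis contains $v/a$, and also $o-x$ if this vector is not parallel to $v$.

One side of the jump at $o$ lies in $D$. So there is a grid point $e$ with
\[
x+e=o+s_0v/a\in D,\qquad|s_0|\le1.
\]
A radius of order $a$ accommodates $e$ and the steps
\[
y_k=(-1)^{k-1}v+u_kv/a,\qquad|u_k|\le\ell .
\]

\emph{Step 3: the derivative is alternating.} The coefficient $f(u)$ of $\partial^dF_{d+1}(\delta_e)$ at $(y_1,\ldots,y_d)$ counts the pairs $(\sigma,j)$, $0\le j\le d$, for which the walk with steps
\[
y_{\sigma(1)},\ldots,y_{\sigma(j)},\ e,\ y_{\sigma(j+1)},\ldots,y_{\sigma(d)}
\]
stays in $D$. Put $m_k=\sum_{i\le k}(-1)^{\sigma(i)-1}$. The indicator for $(\sigma,j)$ is $\prod_kg_k(s_k)$ with $B=\emptyset$, where
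\[
g_k(s)=\one_D\big(x+(m_k+s/a)v\big)\quad(k<j),\qquad
g_k(s)=\one_D\big(o+(m_k+(s_0+s)/a)v\big)\quad(k>j).
\]
For $k=j\ge1$, the function $g_k$ is the product of these two expressions. By the choice of $a$, each $g_k$ agrees with a step function on $|s|\le d\ell$. So each indicator agrees with a chain on the window that defines $f^\circ$.

If $j\ge2$, then $g_1$ is constant by our assumption on $x$, and the chain is not full. The chain with $j=1$ equals the chain with $j=0$ times the constant $\one_D(x+m_1v)$. The chain with $j=0$ can be full only if $m_k\in\{0,1\}$ for all $k<d$, which means that $\sigma\in\mathcal A$. For these $\sigma$, the functions $g_k$ do not depend on $\sigma$ and all have nonzero jumps.

Thus $f$ has the form \eqref{eq:alternating} with $c=1+\one_D(x+v)\ne0$. Corollary~\ref{cor:criterion} completes the proof.
\end{proof}

The theorem covers strips, the quadrant, the three-quarter plane and balls. Some regularity of $D$ is needed: for $D=\R\setminus\{0\}$, the renewal equation gives a closed form.

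\section{Practical applications}\label{sec:appl}

\subsection{Sequential tests}

Wald's test stops at the first time $\tau$ at which $x+S_n$ leaves a bounded open interval $D\ni x$. It is described by the expected sample size $\E\tau$ and by the probability $O$ of exit through the upper end.

\begin{corollary}\label{cor:wald}
Neither $\E\tau$ nor $O$ has a closed form as a functional of a general increment law.
\end{corollary}

\begin{proof}
Use the grid of Theorem~\ref{thm:domains}, with $v$ equal to the length of $D$ and with radius at least $2a$. The steps $\pm2v$ cause an immediate exit. As in Theorem~\ref{thm:threshold}, $\E\tau=\sum_{n\ge0}F_n$ is rational. For small $\xi$, its $d$-th derivative at $(1-\xi)\delta_{2v}+\xi\delta_e$ is $\sum_{n\ge d}\xi^{n-d}\partial^dF_n(\delta_e)$. Hence $\partial^dF_{d+1}(\delta_e)$ is a limit of difference quotients of such derivatives. By subadditivity and lower semicontinuity, Corollary~\ref{cor:criterion} applies to $\E\tau$.

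Decomposing a path at its last step gives the identity of rational functions
\[
O(p+\delta_{2v}-\delta_{-2v})-O(p)=\E\tau(p).
\]
So the criterion applies to $O$ as well.
\end{proof}

\subsection{A Spitzer identity for alarm clusters}

Although the false alarm probability has no closed form, a nearby quantity has one. Fix $h\ge0$. Consider the union of all intervals $[j,l]\subset[0,n]$ with integer ends and $S_l-S_j>h$. We call its connected components \emph{alarm clusters} and denote their number by $K_n$. Since $M_n=\max_{j\le l\le n}(S_l-S_j)$, we have $M_n>h$ if and only if $K_n\ge1$. Put $\Lambda_n(h)=\E K_n$ and $S_k^-=(-S_k)^+$.

\begin{theorem}[Alarm clusters and false alarms]\label{thm:clusters}
For every law $\mu$ on $\R$, there are finite signed measures $\lambda_n$ such that $\Lambda_n(h)=\lambda_n((h,\infty))$ for all $h\ge0$, and
\begin{equation}\label{eq:clusters}
\sum_{n\ge0}t^n\int e^{iuy}\lambda_n(dy)=\frac1{1-t}\exp\Big[\sum_{k\ge1}\frac{t^k}k\Big(\E e^{iuS_k^+}-\E e^{-iuS_k^-}\Big)\Big],\qquad|t|<1,\ u\in\R .
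\end{equation}
For all $n\ge1$ and $h\ge0$,
\begin{equation}\label{eq:sandwich}
1-e^{-\Lambda_n(h)}\le\P(M_n>h)\le\Lambda_n(h).
\end{equation}
\end{theorem}

\begin{proof}
The number $K_n$ is the number of covered integer points minus the number of covered unit intervals. This is the counting device behind Hunter's inequality \cite{Hunter}. Let $W'_{n-i}=\max_{i\le l\le n}(S_l-S_i)$. This variable is independent of $Y_1,\ldots,Y_i$ and has the law of $W_{n-i}$. Then
\begin{equation}\label{eq:count}
\Lambda_n(h)=\sum_{i=0}^n\P(W_i+W'_{n-i}>h)-\sum_{i=1}^n\P(W_{i-1}+Y_i+W'_{n-i}>h).
\end{equation}
Let $\lambda_n$ be the corresponding signed sum of laws. The left side of \eqref{eq:clusters} is then the square of \eqref{eq:spitzer} multiplied by
\[
1-t\,\E e^{iuY_1}=\exp\Big[-\sum_{k\ge1}\frac{t^k}k\E e^{iuS_k}\Big].
\]
The identity $e^{iuS_k}=e^{iuS_k^+}+e^{-iuS_k^-}-1$ gives \eqref{eq:clusters}.

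The upper bound in \eqref{eq:sandwich} is Markov's inequality. For the lower bound we may assume $\P(M_n>h)<1$, and we use a renewal argument of Marshall and Proschan \cite{MP}. Restart the process at zero after each alarm, and let $T^{(1)},T^{(2)},\ldots$ be the independent run lengths. If $K_n\ge k$, there are $k$ disjoint intervals with sums exceeding $h$. Hence $T^{(1)}+\dots+T^{(k)}\le n$.

Put $\mathcal H(j)=-\log\P(M_j\le h)$ and $\mathcal H(\infty)=\infty$. The event $M_{j+l}\le h$ implies the same bound in each of two independent blocks. So $\mathcal H$ is superadditive as well as nondecreasing, and $K_n\ge k$ implies
\[
\mathcal H(T^{(1)})+\dots+\mathcal H(T^{(k)})\le\mathcal H(n).
\]
Since $\P(T_h\le j)=1-e^{-\mathcal H(j)}$, we have $\P(\mathcal H(T_h)\le y)\le1-e^{-y}$ for $y\ge0$. Each summand thus dominates a standard exponential variable stochastically. It follows that $K_n$ is dominated by a Poisson variable with mean $\mathcal H(n)$. Therefore $\Lambda_n(h)\le\mathcal H(n)$, which is the lower bound.
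\end{proof}

\subsection{Detection thresholds}

For $0<\alpha<1$, define
\[
h_\alpha=\inf\{h\ge0:\Lambda_n(h)\le\alpha\}.
\]
By \eqref{eq:count}, this threshold is computed from $\mu$ and the laws of $W_0,\ldots,W_n$. The function $\Lambda_n$ is right-continuous and tends to zero at infinity. Applying \eqref{eq:sandwich} at $h_\alpha$, and as $h\uparrow h_\alpha$, gives the following.

\begin{corollary}\label{cor:threshold}
For every increment law and every $n\ge1$, we have $\P(M_n>h_\alpha)\le\alpha$. If $h_\alpha>0$, then also $\P(M_n\ge h_\alpha)\ge1-e^{-\alpha}$.
\end{corollary}

For example, if $\alpha=0.05$, $h_\alpha>0$ and $\mu$ has no atoms, the true false alarm probability lies between $0.0487$ and $0.05$. For log-likelihood ratios, Baron and Malov \cite{BM} obtain the valid threshold $\log(\E e^{W_n}/\alpha)$ from Doob's inequality. That threshold is never below $\log(1/\alpha)$. Its true level therefore tends to zero for a vanishing shift of a normal mean at fixed $n$. The guarantee in Corollary~\ref{cor:threshold} is uniform in the size of the change and in the sample size.

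\appendix
\section{Wendel's framework yields closed forms}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:wendel}]
Fix $n$ and a grid of radius $L$, and discard all powers of $t$ above $t^n$. Given vectors $w_1,\ldots,w_s$, not necessarily independent, let the monomial $z_1^{i_1}\cdots z_s^{i_s}$ stand for the point mass at $\sum_ki_kw_k$.

We show by induction that each expression is represented by a Laurent polynomial $Q(t,z_1,\ldots,z_s)$ with exponents bounded by $C_nL$ and coefficients in $\V_j$, where the spaces $\V_j$ are built with size at most $C_nL^r$. Here $s$, $j$ and $r$ depend only on the expression. This is clear for $\mu$ and for point masses. Two expressions can be given a common list of vectors by concatenating their lists.

Sums, multiplication by scalar series, and operation (c) act linearly on the coefficients, so they require no new level. For (d), let the new list contain $Aw_1,\ldots,Aw_s$ and $c$, for each affine piece $y\mapsto Ay+c$. Each monomial is then sent to a monomial, and the action on coefficients is again linear.

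Convolution corresponds to multiplication of Laurent polynomials. So does the tensor product, after both lists are embedded in the product space. In (b), the power series may be cut off after degree $n$. In all three cases, the result is a truncation of a polynomial in at most two earlier Laurent polynomials. It has at most $C_n'L^s$ coefficients, each given by a Cauchy integral over a torus. These integrals have the form \eqref{eq:gate}, with the negative powers of $z$ absorbed into $\Phi$. Thus one new level suffices.

Finally, $F_n$ is the sum of the coefficients of the monomials containing $t^n$.
\end{proof}

\end{document}
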